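\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{Counting Proofs for Recovering and Strongly Cancellative Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang and Bidkhori proved by entropy that a recovering set on the Boolean lattice $B_n$ has at most $\sqrt3\cdot2^{0.4392n}$ elements. We give a short proof from the inequality of arithmetic and geometric means, with $0.4252$ in place of $0.4392$. We also prove by direct counting their upper bounds for strongly cancellative sets on $B_n$, where $n\ge2$, and on the product of chains $D_l^k$, the latter in the sharper form $(2l)^{k/2}+1$.
\end{abstract}

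\maketitle

\section{\textbf{Introduction}}

This paper concerns the size of recovering sets and strongly cancellative sets, two kinds of subsets of a lattice in which meets and joins are not allowed to repeat (Definitions \ref{dcan} and \ref{drec}). Huang and Bidkhori \cite{HB} showed that every recovering set $\R$ on the Boolean lattice $B_n$ satisfies
\begin{equation}\label{emain}
|\R|\le\sqrt3\cdot2^{0.4392n}.
\end{equation}
Our main purpose is a simpler proof of \eqref{emain}. We also simplify the proofs of their two upper bound theorems for strongly cancellative sets.

Conditions of this kind on unions alone were studied by Frankl and F\"uredi \cite{FF}. For strongly union-free families, Coppersmith and Shearer \cite{CS} obtained the bound $2^{(0.4998+o(1))n}$. The name ``recovering'' comes from the recovering pairs $(A,B)$ of Ahlswede and Simonyi \cite{AS}, for which $|A||B|\le2^n$ is conjectured on $B_n$. Holzman and K\"orner \cite{HK} used entropy to prove $|A||B|\le2.3264^n$ for the larger class of cancellative pairs, and Solt\'esz \cite{So} developed a combinatorial approach to recovering pairs. Recently, Fang and H.~Huang \cite{FH} found the sharp base $2.25$ for cancellative pairs, and a preprint of Sha \cite{Sha} gives the base $2.07995$ for recovering pairs. These bounds do not yield \eqref{emain}, in which the base for $|\R|^2$ is less than $2$. The only earlier proof of \eqref{emain} that we know is the one in \cite{HB}.

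That proof begins by observing that a set is the intersection of at most three ordered pairs from $\R$. It then applies subadditivity of entropy to a random intersection and a random union, and estimates $h(x^2)+h((1-x)^2)$ numerically on separate intervals, where $h$ is the binary entropy function. We keep the opening observation, and we also work with the frequencies of the elements. The new step is to weight each set by the product of the frequencies of its elements. The total weight then factors, and the analysis of $h$ is replaced by the familiar inequality $t^t\ge e^{-1/e}$. Neither entropy nor a division into cases is needed.

Section 2 contains the definitions. In Section 3, we prove \eqref{emain} with the exponent $0.4252n$. In Section 4, we prove the tight bound $2^{\lfloor n/2\rfloor}$ for strongly cancellative sets on $B_n$, $n\ge2$, treating both parities of $n$ at once. In Section 5, we replace the longest entropy argument of \cite{HB}, which gives the bound $(2l)^{k/2}+\frac{k(l-1)}2+1$ for strongly cancellative sets on $D_l^k$, by a count that gives $(2l)^{k/2}+1$.

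\section{\textbf{Preliminaries}}

Write $[n]=\{1,\ldots,n\}$. The points of $B_n$ are the subsets of $[n]$, with meet $\cap$ and join $\cup$. For positive integers $l_1,\ldots,l_k$, the points of $D_{l_1,\ldots,l_k}$ are the integer vectors $(a_1,\ldots,a_k)$ with $0\le a_i<l_i$. Here the meet $\wedge$ and join $\vee$ are the coordinatewise minimum and maximum. When all $l_i$ equal $l$, this lattice is denoted by $D_l^k$. The next two notions are taken from \cite{HB}.

\begin{definition}\label{dcan}
A subset $\C$ of a lattice is \textit{strongly cancellative} if $a\wedge b\ne a\wedge c$ and $a\vee b\ne a\vee c$ whenever $a,b,c\in\C$ are distinct.
\end{definition}

\begin{definition}\label{drec}
A subset $\R$ of a lattice is \textit{recovering} if it is strongly cancellative and, in addition, $a\wedge b\ne c\wedge d$ and $a\vee b\ne c\vee d$ whenever $a,b,c,d\in\R$ are distinct.
\end{definition}

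Two different two-element sets either share one element or are disjoint. Thus $\R$ is recovering exactly when different two-element subsets of $\R$ have different meets and different joins. On $B_n$, both definitions are preserved when every member is replaced by its complement.

We use two elementary inequalities. One is the inequality of arithmetic and geometric means (AM--GM). The other, with the convention $0^0=1$, is
\begin{equation}\label{ett}
t^t\ge e^{-1/e}\qquad(t\ge0).
\end{equation}
It holds because $t\ln t$, whose derivative is $1+\ln t$, is smallest at $t=1/e$. Empty products are equal to $1$.

\section{\textbf{Recovering Sets on $B_n$}}

The following theorem contains \eqref{emain}, which is \cite[Theorem 3.1]{HB}.

\begin{theorem}\label{trec}
Every recovering set $\R$ on $B_n$ satisfies
\[
|\R|\le\sqrt3\,\Bigl(\tfrac32\,e^{1/(2e)}\Bigr)^{n/2}\le\sqrt3\cdot2^{0.4252n}.
\]
\end{theorem}

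\begin{proof}
Let $N=|\R|\ge1$, and let $p_i$ be the proportion of members of $\R$ that contain $i$. Taking complements if necessary, we may assume that $\sum_i p_i\le n/2$. Give each $x\subseteq[n]$ the weight $w(x)=\prod_{i\in x}p_i$.

The element $i$ lies in $a\cap b$ for exactly $p_i^2N^2$ of the $N^2$ ordered pairs $(a,b)\in\R\times\R$. Hence the geometric mean of the $N^2$ numbers $w(a\cap b)$ is $\prod_i p_i^{p_i^2}$, which is at least $e^{-n/(2e)}$ by \eqref{ett} with $t=p_i^2$.

Each set $x$ equals $a\cap b$ for at most three ordered pairs: the pair $(x,x)$, and the two orderings of at most one two-element subset of $\R$. Applying AM--GM in the first and last steps, we get
\[
N^2e^{-n/(2e)}\le\sum_{a,b\in\R}w(a\cap b)\le3\sum_{x\subseteq[n]}w(x)
=3\prod_{i=1}^n(1+p_i)\le3\Bigl(\frac32\Bigr)^n.
\]
This is the first bound. The second follows from $\log_2\frac32<0.585$ and $\frac1{2e\ln2}<0.2654$.
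\end{proof}

For comparison with \cite{HB}, note that the first use of AM--GM plays the role of Gibbs' inequality in information theory. In that language, our weights correspond to the estimate $h(p^2)\le\log_2(1+p)-p^2\log_2p$, whose two terms can be bounded separately. The smaller exponent is therefore also within reach of the entropy method. What the weights provide is a shorter and more elementary argument.

\section{\textbf{Strongly Cancellative Sets on $B_n$}}

Fix $\lfloor n/2\rfloor$ disjoint pairs in $[n]$. The sets obtained by choosing one element from each pair form a strongly cancellative set of size $2^{\lfloor n/2\rfloor}$ \cite[Theorem 4.1]{HB}. The matching upper bound is \cite[Theorem 4.2]{HB}. Our proof uses the same two injections as the original and shortens the treatment of the extremal case. The hypothesis $n\ge2$ is not stated there, but it is needed, since the two points of $B_1$ satisfy Definition \ref{dcan} vacuously.

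\begin{theorem}\label{tbool}
If $n\ge2$, then every strongly cancellative set $\C$ on $B_n$ satisfies $|\C|\le2^{\lfloor n/2\rfloor}$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/2\rfloor$ and suppose that $|\C|-1\ge2^m$. Taking complements if necessary, choose $a\in\C$ with $|a|\le m$. The intersections of $a$ with the other members are at least $2^m$ distinct subsets of $a$. So $|a|=m$, and every subset of $a$ occurs. In particular, $a\subsetneq b$ for some $b\in\C$. The unions of $b$ with the other members are at least $2^m$ distinct supersets of $b$, so $|b|\le n-m\le m+1$. Thus $b=a\cup\{i\}$ for some $i$.

Since $m\ge1$, there is a third member $c\in\C$. If $i\in c$, then $c\cup a=c\cup b$. If $i\notin c$, then $c\cap a=c\cap b$. Both contradict Definition \ref{dcan}.
\end{proof}

\section{\textbf{Strongly Cancellative Sets on $D_{l_1,\ldots,l_k}$ and $D_l^k$}}

Huang and Bidkhori constructed strongly cancellative sets of size $l^{\lfloor k/2\rfloor}$ on $D_l^k$, and proved the upper bound $(2l)^{k/2}+\frac{k(l-1)}2+1$ \cite[Corollary 5.3 and Theorem 5.4]{HB}. We remove the middle term and allow chains of different lengths. The proof sorts the members into classes and bounds each class by the geometric mean of two estimates. Solt\'esz uses a similar scheme for recovering pairs on $B_n$ \cite[Lemma 1 and Theorem 1]{So}.

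\begin{theorem}\label{tchain}
Every strongly cancellative set $\C$ on $D_{l_1,\ldots,l_k}$ satisfies
\[
|\C|\le1+\prod_{i=1}^k\sqrt{2l_i}.
\]
In particular, $|\C|\le(2l)^{k/2}+1$ on $D_l^k$.
\end{theorem}

\begin{proof}
We may assume that $\C$ is nonempty. Fix $a\in\C$. For $S\subseteq[k]$, let $\C_S$ consist of those $b\in\C\setminus\{a\}$ for which $\{i:b_i<a_i\}=S$.

For $b\in\C_S$, the vector $a\wedge b$ agrees with $a$ outside $S$ and is strictly smaller in each coordinate in $S$, so it has at most $\prod_{i\in S}a_i$ possible values. The vector $a\vee b$ agrees with $a$ on $S$ and is at least $a$ elsewhere, so it has at most $\prod_{i\notin S}(l_i-a_i)$ possible values. By Definition \ref{dcan}, either vector determines $b$. Hence $|\C_S|$ is at most each of these two products, and so at most their geometric mean. Summing over $S$ and using $\sqrt u+\sqrt v\le\sqrt{2(u+v)}$, we obtain
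\begin{align*}
|\C|-1&\le\sum_{S\subseteq[k]}\ \prod_{i\in S}\sqrt{a_i}\ \prod_{i\notin S}\sqrt{l_i-a_i}\\
&=\prod_{i=1}^k\bigl(\sqrt{a_i}+\sqrt{l_i-a_i}\,\bigr)\le\prod_{i=1}^k\sqrt{2l_i}.\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{9}

\bibitem{AS}
R. Ahlswede and G. Simonyi, \textit{On the optimal structure of recovering set pairs in lattices: the sandglass conjecture}, Discrete Math. \textbf{128} (1994), 389--394.

\bibitem{CS}
D. Coppersmith and J. B. Shearer, \textit{New bounds for union-free families of sets}, Electron. J. Combin. \textbf{5} (1998), R39.

\bibitem{FH}
Y. Fang and H. Huang, \textit{On cancellative pairs of families of subsets}, preprint, arXiv:2609.01483.

\bibitem{FF}
P. Frankl and Z. F\"uredi, \textit{Union-free hypergraphs and probability theory}, European J. Combin. \textbf{5} (1984), 127--131.

\bibitem{HK}
R. Holzman and J. K\"orner, \textit{Cancellative pairs of families of sets}, European J. Combin. \textbf{16} (1995), 263--266.

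\bibitem{HB}
S. Huang and H. Bidkhori, \textit{Strongly cancellative and recovering sets on lattices}, arXiv:0909.2817; Electron. J. Combin. \textbf{18}(1) (2011), P75. Statements and their numbers are cited from the arXiv version.

\bibitem{Sha}
Z. Sha, \textit{Ordered templates for recovering pairs and the AND-OR interference channel}, preprint, arXiv:2612.41985.

\bibitem{So}
D. Solt\'esz, \textit{New bounds on Simonyi's conjecture}, European J. Combin. \textbf{70} (2018), 251--267. Statement numbers follow arXiv:1510.07597.

\end{thebibliography}

\end{document}
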